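\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rvC}{\mathsf{C}}
\newcommand{\rvV}{\mathsf{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Large Third-Order Terms in the Normal Approximation for Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The third-order term in the normal approximation for the power-constrained additive white Gaussian noise (AWGN) channel is $\frac12\log n+O(1)$. We show that closely related channels have far larger third-order terms. First, consider the AWGN channel under a general per-codeword additive cost constraint, with error probability $\eps\ne\frac12$ and a capacity-achieving input that has a finite moment of some positive order. The third-order term is at most $n^{1/3+o(1)}$, with equality if this input dominates a multiple of every centered Gaussian law. Among inputs that are not purely singular, the term is $O(\log n)$ only for Gaussian ones. Second, we give a Gaussian channel with the ordinary power constraint and two fading states known to the receiver whose third-order term is $\Theta(\sqrt n/\log^2 n)$ for every $\eps<\frac12$.
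\end{abstract}

\section{Introduction}
Let $M^*(n,\eps)$ be the largest size of an admissible code of length $n$ whose average error probability over a given memoryless channel is at most $\eps$. Following Shannon~\cite{Shannon48} and Strassen~\cite{Strassen}, one writes
\begin{equation}
\log M^*(n,\eps)=nC+\sqrt{nV}\,\Phi^{-1}(\eps)+\rho_n, \label{eqn:rho}
\end{equation}
where $C$ is the capacity, $V$ is the dispersion and $\Phi$ is the standard normal distribution function. The first two terms form the {\em normal approximation}, and the remainder $\rho_n$ is the {\em third-order term}. For the additive white Gaussian noise (AWGN) channel with signal-to-noise ratio $P$, the capacity and dispersion in nats are
\begin{equation}
\rvC(P)=\frac12\log(1+P),\qquad \rvV(P)=\frac{P(P+2)}{2(1+P)^2}.
\end{equation}
For this channel Hayashi~\cite{Hayashi09} proved that $\rho_n=o(\sqrt n)$, and Polyanskiy-Poor-Verd\'u~\cite{PPV10} placed $\rho_n$ between $O(1)$ and $\frac12\log n+O(1)$. Tan and Tomamichel~\cite{TT15} closed the gap and obtained
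\begin{equation}
\rho_n=\tfrac12\log n+O(1). \label{eqn:TT}
\end{equation}
The same holds for parallel Gaussian channels~\cite{TT15,FongTan}, and later work on the AWGN channel has turned to the constant term~\cite{YKE,Taricco}. For finite alphabets and positive dispersion, $\rho_n=O(\log n)$ with or without a cost constraint~\cite{PPV10,KV15}, and much is known about the coefficient~\cite{TomTan13,AW13,Moulin}.

The normal approximation is useful because $\rho_n$ is much smaller than $\sqrt n$. The results above suggest that a logarithmic remainder is the rule and that only its coefficient is in question. Their proofs, however, lean on finite alphabets or on spherical symmetry. For coherent fading channels, which have neither, the expansions in~\cite{PV11,CP19} stop at $o(\sqrt n)$. How large can $\rho_n$ be when the noise is still Gaussian but the symmetry is gone?

We give two answers. For the AWGN channel with a general cost, and under a mild moment assumption on the optimal input, the largest possible order is $n^{1/3+o(1)}$. Moreover, for $\eps\ne\frac12$, the law~\eqref{eqn:TT} characterizes the Gaussian among optimal inputs that are not purely singular. If we keep the power constraint and allow fading known to the receiver, the remainder can be larger still. For an explicit channel with two fading states and $\eps<\frac12$, it is of order $\sqrt n/\log^2n$.

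Both results have one cause. The dispersion of an input law is a function of the output law minus a multiple of the second moment of the per-letter cost. The output law may determine this second moment very poorly. A code can then improve its dispersion at almost no expense in mutual information.

\section{Problem Setup and Definitions}
Logarithms are natural, $\varphi_s$ is the density of $\calN(0,s)$, and $\varphi=\varphi_1$. We fix $\eps\in(0,1)$ and put $t:=\Phi^{-1}(\eps)$.

We consider memoryless channels $W$ with input $x=(x^1,\ldots,x^m)$, where $x^j\in\bbR^{k_j}$, and output
\begin{equation}
Y=(J,\,x^J+Z).
\end{equation}
The state $J$ is uniform on $\{1,\ldots,m\}$ and unknown to the encoder. Given $J$, the noise $Z$ is standard Gaussian in $\bbR^{k_J}$. A codeword $\bx=(x_1,\ldots,x_n)$ is {\em admissible} if $\sum_i c(x_i)\le n\Gamma$, where $c$ is the cost and $\Gamma$ is the budget. We study two cases, each with a distinguished input law $\mu$.

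\emph{The AWGN channel with a general cost.} Here $m=k_1=1$, the cost $c:\bbR\to[0,\infty]$ is Borel, and $\inf c<\Gamma<\infty$. We assume throughout that the capacity $C=\sup\{I(X;Y):\bbE c(X)\le\Gamma\}$ is positive and is attained by a law $\mu$ with $\bbE_\mu|X|^{r_0}<\infty$ for some $r_0>0$. This law is unique, because the optimal output is unique and Gaussian convolution is injective.

\emph{The two-state fading channel.} Here $m=2$, $(k_1,k_2)=(1,2)$, $c(x)=\|x\|^2$ and $\Gamma=3P$. Equivalently, there are three antennas and the fading matrix is $\mathrm{diag}(1,0,0)$ or $\mathrm{diag}(0,1,1)$ with equal probability. Every coupling of $X^1\sim\calN(0,P)$ and $X^2\sim\calN(0,PI_2)$ achieves capacity. We let $\mu$ be the coupling in which $\|X^2\|$ is an increasing function of $|X^1|$ and the direction of $X^2$ is independent of $X^1$.

In both cases $q$ is the output law induced by $\mu$, and $\imath:=\log\frac{\rmd W(\cdot|x)}{\rmd q}(Y)$ is the information density. We set
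\begin{equation}
V(x):=\var[\,\imath\,|X=x],\qquad V:=\bbE_\mu V(X),
\end{equation}
and we define $\rho_n$ by~\eqref{eqn:rho}. For a function $g$ of the output, $Wg(x):=\bbE[g(Y)|X=x]$.

\section{Main Results and Remarks}

\begin{theorem}\label{thm:awgn}
Consider the AWGN channel with a general cost, under the assumptions above, and let $\eps\neq\frac12$.
\begin{enumerate}
\item[(a)] We always have $\rho_n\le n^{1/3+o(1)}$.
\item[(b)] If $\mu$ is not Gaussian and $\mu\ge a\,\calN(0,s)$ for some $a,s>0$, then $\rho_n\ge n^{s/(1+3s)-o(1)}$. In particular, if $\mu$ dominates a positive multiple of every centered Gaussian law, then
\begin{equation}
\log M^*(n,\eps)=nC+\sqrt{nV}\,\Phi^{-1}(\eps)+n^{1/3+o(1)}. \label{eqn:third}
\end{equation}
\item[(c)] If $\mu$ is not Gaussian and has a nonzero absolutely continuous part, then
\begin{equation}
\rho_n\ge\exp\Big((\log 2+o(1))\frac{\log n}{\log\log n}\Big). \label{eqn:divisor}
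\end{equation}
If, in addition, $\mu$ has bounded support, then~\eqref{eqn:divisor} holds with equality.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fading}
For the two-state fading channel, every $P>0$ and every $\eps\in(0,\frac12)$,
\begin{equation}
\log M^*(n,\eps)=nC+\sqrt{nV}\,\Phi^{-1}(\eps)+\Theta\Big(\frac{\sqrt n}{\log^2 n}\Big),
\end{equation}
where the last term is positive for large $n$. With $(\xi_1,\xi_2)$ the increasing coupling of the $\chi^2_1$ and $\chi_2^2$ laws,
\begin{equation}
C=\frac32\rvC(P),\qquad V=\frac32\rvV(P)+\frac14\rvC(P)^2+\frac{P^2\var[\xi_2-\xi_1]}{16(1+P)^2}. \label{eqn:CV}
\end{equation}
\end{theorem}

Some remarks are in order before the proofs.
\begin{enumerate}
\item If $\mu$ is Gaussian, then~\eqref{eqn:kkt} below shows that the cost constraint implies a power constraint about the mean of $\mu$. The two constraints are equivalent for codewords whose letters avoid a certain null set, as the random codewords of~\cite{TT15} do. Hence~\eqref{eqn:TT} holds. Together with part~(c) this gives a dichotomy: if $\eps\ne\frac12$ and $\mu$ is not purely singular, then either $\mu$ is Gaussian and $\rho_n=\frac12\log n+O(1)$, or $\rho_n$ outgrows every power of $\log n$.

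\item Every law $\mu$ as in (b) or (c) does occur, since it achieves capacity for the matched cost $c(x)=D(W(\cdot|x)\|q)$ with $\Gamma=\bbE_\mu c$; see~\cite{GRV}. Thus the Laplace law gives~\eqref{eqn:third}, and the uniform law on an interval gives equality in~\eqref{eqn:divisor}. For the density proportional to $(1+\alpha\cos x)\varphi_P(x)$ with small $\alpha>0$, the matched cost is, up to an affine change, $x^2$ plus a periodic analytic function of size $O(\alpha)$. So an arbitrarily small perturbation of the power constraint can raise $\rho_n$ to at least $n^{P/(1+3P)-o(1)}$.

\item Many familiar constraints, such as an amplitude limit~\cite{Smith}, have discrete optimal inputs, and our lower bounds do not apply to them. In fact $\rho_n\le O(\log n)$ if $\mu$ has finite support, and also if $\eps=\frac12$; see Section~\ref{sec:bounded}. We do not determine the exact exponent when $\mu$ is non-Gaussian with Gaussian tails. All our statements are asymptotic, and we make no claim about the size of $\rho_n$ at practical blocklengths.

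\item The exponent $\frac13$ can be explained as follows. A ripple of frequency $\omega$ on the input density reaches the output with amplitude $\rme^{-\omega^2/2}$ and costs about $n\rme^{-\omega^2}$ nats. It changes the dispersion by about $\rme^{-\omega^2/4}$ and gains about $\sqrt n\,\rme^{-\omega^2/4}$ nats. These balance at $n^{1/3}$. The change of dispersion comes from a complex zero of the output density, and only Gaussian inputs produce no such zero.

\item Collins and Polyanskiy~\cite{CP19} discovered that fading channels can have many capacity-achieving inputs, whose dispersions differ through $\var\|X\|^2$. Theorem~\ref{thm:fading} builds on this observation, although our fading is not isotropic as theirs is. Here the best input solves an optimal transport problem whose potential has a singularity $|x|^3$. The receiver cannot resolve this singularity below the scale $(\log n)^{-1/2}$, and the fourth power of this scale is the factor $\log^{-2}n$.

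\item That Gaussian noise hides the fine structure of the input is well known, both in deconvolution~\cite{Fan} and in constellation design~\cite{WV10}. Our pairing of perturbations with approximations follows the pattern used for estimating functionals in statistics~\cite{DL91,CL11}. The achievability proof uses Feinstein's lemma, so both theorems also hold for the maximal error probability.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:awgn}}
The proof has several steps. The first three cover both channels and will be used again for Theorem~\ref{thm:fading}. Throughout, $n$ is large, and $K$ denotes a positive constant that does not depend on $n$ and may change from line to line.

\subsection{The Variance Identity}
Define
\begin{equation}
f(j,y):=-\log\bbE_\mu\,\rme^{-\|y-X^j\|^2/2}>0,\qquad F:=\sqrt{2f},\qquad b:=Wf,\qquad \beta:=\bbE_qf .
\end{equation}
We omit $j$ when $m=1$. With this notation, $\imath=f(Y)-\|Z\|^2/2$ and $\bbE[\,\imath\,|X=x]=C+b(x)-\beta$. The following lemma is proved in Appendix~\ref{app:basic}.

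\begin{lemma}\label{lem:basic}
For both channels, $V>0$ and the following hold.
\begin{enumerate}
\item[(i)] $F(j,\cdot)$ is $1$-Lipschitz, and $\bbE_q\rme^{\theta_0f}<\infty$ for some $\theta_0\in(1-\frac1m,1)$.
\item[(ii)] There is $\lambda\ge0$ such that, whenever $c(x)<\infty$,
\begin{equation}
b(x)-\beta\le\lambda\,(c(x)-\Gamma). \label{eqn:kkt}
\end{equation}
Equality holds $\mu$-almost everywhere. For the fading channel, $\lambda>0$ and equality holds everywhere.
\item[(iii)] There is a function $g_0$ with $|g_0|\le K(1+f)^2$ such that
\begin{equation}
V(x)=Wg_0(x)-b(x)^2 . \label{eqn:identity}
\end{equation}
\end{enumerate}
\end{lemma}

We measure the size of a letter by $\bar F(x):=\max_jF(j,x^j)$. Let $T(x)$ be the third absolute central moment of $\imath$ given $X=x$. By (i),
\begin{equation}
\big|\imath-\bbE[\,\imath\,|X=x]\big|\le K\big(1+\bar F(x)^2+\|Z\|^2\big), \label{eqn:size}
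\end{equation}
and $b(x)$, $V(x)$, $T(x)$ are at most $K(1+\bar F(x))^p$ with $p=2,4,6$ respectively.

\subsection{Achievability With A Perturbed Input}

\begin{lemma}\label{lem:ach}
Suppose that $\lambda>0$, and fix $K_0$. Let $\tilde\mu$ be an input law, which may depend on $n$, with output $\tilde q$ and $\tilde V:=\bbE_{\tilde\mu}V(X)$. Assume that equality holds in~\eqref{eqn:kkt} $\tilde\mu$-almost everywhere, and that
\begin{equation}
\tilde q\le 2q,\qquad|\bbE_{\tilde\mu}b-\beta|\le K_0/n,\qquad\min\{\var_{\tilde\mu}b,\ \tilde V\}\ge1/K_0 .
\end{equation}
Then
\begin{equation}
\rho_n\ge t\sqrt n\big(\sqrt{\tilde V}-\sqrt V\big)-n\chi^2(\tilde q\|q)-K\log n .
\end{equation}
\end{lemma}

\begin{proof}
On the event $\{J=j,\|Z\|\le1\}$ we have $F(j,X^j)^2\le4f(Y)+2$. Since $\tilde q\le2q$, it follows that $\bbE_{\tilde\mu}\exp(\theta_0\bar F^2/4)\le K$. Let $\calA$ be the set of $\bx$ whose letters give equality in~\eqref{eqn:kkt} and which satisfy
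\begin{equation}
n\beta-K_1\le\sum_ib(x_i)\le n\beta,\qquad\Big|\sum_iV(x_i)-n\tilde V\Big|\le\sqrt n\log n,\qquad\sum_iT(x_i)\le K_1n .
\end{equation}
Every $\bx\in\calA$ is admissible. Take $K_1$ large. Under $\tilde\mu^n$, the first condition has probability at least $2/\sqrt n$ by the Berry-Esseen theorem~\cite{Feller}. The second fails with probability $O(1/n)$, by Bernstein's inequality after truncation at $\bar F\le K\sqrt{\log n}$. The third fails with probability $O(1/n)$ by Chebyshev's inequality. Hence $\tilde\mu^n(\calA)\ge1/\sqrt n$.

Use $\tilde\mu^n$ conditioned on $\calA$ as the input. Its output law satisfies $\tilde Q\le\sqrt n\,\tilde q^{\,n}$. With $\Lambda:=\sum_i\log\frac{\rmd\tilde q}{\rmd q}(Y_i)$, we therefore have
\begin{equation}
\log\frac{\rmd W^n(\cdot|\bx)}{\rmd\tilde Q}\ge\sum_i\imath_i-\Lambda-\frac12\log n,\qquad\bbE\,\rme^\Lambda\le\sqrt n\,\big(1+\chi^2(\tilde q\|q)\big)^n .
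\end{equation}
By Markov's inequality, $\Lambda>n\chi^2(\tilde q\|q)+\log n$ with probability at most $1/\sqrt n$. Given $\bx\in\calA$, the sum $\sum_i\imath_i$ has mean at least $nC-K_1$ and standard deviation $(n\tilde V)^{1/2}+O(\log n)$. The Berry-Esseen theorem then gives
\begin{equation}
\Pr\Big(\sum_i\imath_i\le nC+t\sqrt{n\tilde V}-K\log n\,\Big|\,\bx\Big)\le\eps-\frac2{\sqrt n}.
\end{equation}
Feinstein's lemma (see~\cite{PPV10}) provides $M$ codewords in $\calA$ with maximal error probability at most $\Pr(\log\frac{\rmd W^n}{\rmd\tilde Q}\le\log M+\gamma)+\rme^{-\gamma}$. The choice $\gamma=\frac12\log n$ completes the proof.
\end{proof}

\subsection{A Converse From One-Sided Approximation}

\begin{lemma}\label{lem:conv}
Let $g_n$ be functions of the output such that $\sup|g_n|\rme^{-af}=O(n^{1/4})$ for each fixed $a>0$, and
\begin{equation}
t\,(V(x)-V)\le Wg_n(x)\quad\text{for all }x. \label{eqn:onesided}
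\end{equation}
Then $\rho_n\le K\big(\sqrt n\,\bbE_qg_n+\bbE_qg_n^2+\log n\big)$.
\end{lemma}

\begin{proof}
Averaging~\eqref{eqn:onesided} over $\mu$ shows that $\bbE_qg_n\ge0$. Fix $\theta\in(1-\frac1m,\theta_0)$ and put $L:=A\sqrt{\log n}$, where $A$ is a large constant. Call a letter $x$ {\em small} if $\bar F(x)\le L$, and {\em large} otherwise.

Let $\bar g:=g_n\bone\{F\le2L\}$. The growth hypothesis with $a=1/(16A^2)$ gives $\sup|\bar g|=O(n^{3/8})$. If $x$ is small, then $F(Y)>2L$ forces $\|Z\|>L$ and $f(Y)\le2\|Z\|^2$. Hence, for $A$ large, Lemma~\ref{lem:basic}(i) yields
\begin{equation}
W|g_n-\bar g|(x)\le\frac1n\ \ (x\text{ small}),\qquad\bbE_q|g_n-\bar g|\le\frac1n,\qquad\bbE_q\big[\rme^{\theta f}\bone\{F>L/2\}\big]\le\frac1n. \label{eqn:trunc}
\end{equation}
Define the positive functions
\begin{equation}
u_0:=\exp\big(-\theta f\,\bone\{F>L/2\}\big),\qquad u_1:=u_0\cdot\Big(1-\frac{\bar g}{\sqrt{nV}}\Big).
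\end{equation}
Let $q_l$ be the probability law proportional to $q/u_l$, and put $Q:=\frac12(q_0^n+q_1^n)$. Since $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le\frac12$, the bounds~\eqref{eqn:trunc} give
\begin{equation}
n\log\bbE_q[1/u_l]\le R_n:=K\big(\sqrt n\,\bbE_qg_n+\bbE_qg_n^2+1\big).
\end{equation}
Consequently, for $l=0,1$,
\begin{equation}
\log\frac{\rmd W^n(\cdot|\bx)}{\rmd Q}\le\sum_i\big(\imath_i+\log u_l(Y_i)\big)+R_n+\log2. \label{eqn:llr}
\end{equation}
Fix an admissible $\bx$, and let $\calS$ be the set of positions of its small letters. Put
\begin{equation}
\sigma^2:=\sum_{i\in\calS}V(x_i),\qquad D_\bx:=\max\Big\{0,\ t\sum_{i\in\calS}(V(x_i)-V)\Big\},
\end{equation}
and choose $l=\bone\{D_\bx>0\}$. We bound the sum in~\eqref{eqn:llr} in three parts.

First, \eqref{eqn:onesided} and~\eqref{eqn:trunc} imply $\prod_{i\in\calS}Wu_l(x_i)\le\exp((1-D_\bx)/\sqrt{nV})$. So, with probability at least $1-\frac1n$,
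\begin{equation}
\sum_{i\in\calS}\log u_l(Y_i)\le-\frac{D_\bx}{\sqrt{nV}}+\log n+1. \label{eqn:part1}
\end{equation}

Second, with probability at least $1-\frac1n$ we have $\max_i\|Z_i\|\le2\sqrt{\log n}$. On this event a large letter of size $\bar F$ satisfies
\begin{equation}
\imath_i+\log u_l(Y_i)\le\max\Big\{\frac14,\ (1-\theta)\Big(1+\frac2A\Big)^2\Big\}\frac{\bar F^2}2+\log2 .
\end{equation}
For $A$ large, the maximum is less than $1/m$. On the other hand, the Lipschitz property gives $\bbE\,\imath_i\ge\bar F^2/(2m)-2\bar F-1$. Since $\bar F>L\to\infty$, on this event
\begin{equation}
\imath_i+\log u_l(Y_i)\le\bbE\,\imath_i-1\quad\text{for all }i\notin\calS. \label{eqn:part2}
\end{equation}

Third, splitting~\eqref{eqn:size} at $\|Z\|=L$ shows that $T(x)\le KV(x)\log n+1/n$ for small $x$. Therefore, with probability at least $\eps+\frac3n$,
\begin{equation}
\sum_{i\in\calS}(\imath_i-\bbE\,\imath_i)\le t\sigma+K\log n. \label{eqn:part3}
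\end{equation}
Indeed, if $\sigma$ exceeds a large constant times $\log n$, this follows from the Berry-Esseen theorem, whose error term is at most $K\sigma^{-1}\log n$. Otherwise it follows from Chebyshev's inequality. Furthermore,
\begin{equation}
t\big(\sigma-\sqrt{nV}\big)=\frac{t(\sigma^2-nV)}{\sigma+\sqrt{nV}}\le\frac{D_\bx}{\sqrt{nV}}+(n-|\calS|). \label{eqn:part4}
\end{equation}

We now add~\eqref{eqn:part1} and~\eqref{eqn:part2}--\eqref{eqn:part4}, and note that $\sum_i\bbE\,\imath_i\le nC$ by~\eqref{eqn:kkt}. With probability at least $\eps+\frac1n$, the left side of~\eqref{eqn:llr} is at most
\begin{equation}
\gamma:=nC+t\sqrt{nV}+R_n+K\log n,
\end{equation}
and $\gamma$ does not depend on $\bx$. A codeword with decoding region $\mathcal D$ is therefore decoded correctly with probability at most $1-\eps-\frac1n+\rme^\gamma Q(\mathcal D)$. Averaging over $M$ disjoint regions gives $M\le n\rme^\gamma$.
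\end{proof}

For the rest of this section $W$ is the AWGN channel, so that $Wg=g*\varphi$, and $q$ also denotes the output density. Suppose that two functions $g^\pm$, depending on $n$, satisfy the growth hypothesis of Lemma~\ref{lem:conv} and $Wg^\pm\ge\pm b^2$. By~\eqref{eqn:identity} we may take $g_n=t(g_0-V)+|t|g^{\pm}$, with the sign opposite to that of $t$. This gives
\begin{equation}
\rho_n\le K\max_\pm\Big(\sqrt n\,\bbE_\mu\big[Wg^\pm\mp b^2\big]+\bbE_q(g^\pm)^2+\log n\Big). \label{eqn:convA}
\end{equation}

\subsection{The Upper Bound In Part (a)}
Two independent standard Gaussians can be written as $B'+B$ and $B'-B$, where $B,B'$ are independent with law $\calN(0,\frac12)$. Hence
\begin{equation}
b^2=f_2*\varphi_{1/2},\qquad\text{where}\quad0\le f_2(y):=\bbE\big[f(y+B)f(y-B)\big]\le K(1+F(y))^4 .
\end{equation}
Thus $b^2$ is smoothed by only half of the noise variance.

Let $\zeta$ be a fixed smooth function that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\Omega\ge1$, define kernels $\ell_1,\ell_2$ by their Fourier transforms
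\begin{equation}
\hat\ell_1(\omega)=\zeta(|\omega|-\Omega)\,\rme^{\omega^2/4},\qquad\hat\ell_2(\omega)=\big(1-\zeta(|\omega|-\Omega)\big)\rme^{-\omega^2/4}.
\end{equation}
Then $\varphi_{1/2}=\varphi*\ell_1+\ell_2$, and so $b^2=W(f_2*\ell_1)+f_2*\ell_2$. We have $\int(1+|y|)^4|\ell(y)|\,\rmd y\le K\sum_{j\le6}\|\hat\ell^{(j)}\|_1$ for any kernel $\ell$, and $1+F(x-y)\le(1+F(x))(1+|y|)$. It follows that
\begin{equation}
|f_2*\ell_1|\le\rme^{\Omega^2/4+K\Omega}(1+F)^4,\qquad|f_2*\ell_2|\le\rme^{-\Omega^2/4+K\Omega}\,W\big[(1+F)^4\big].
\end{equation}
We may therefore take $g^\pm:=\pm f_2*\ell_1+\rme^{-\Omega^2/4+K\Omega}(1+F)^4$. With $\Omega^2=\frac23\log n$ we get $|g^\pm|\le n^{1/6+o(1)}(1+F)^4$ and $\bbE_\mu[Wg^\pm\mp b^2]\le n^{-1/6+o(1)}$. Part~(a) now follows from~\eqref{eqn:convA}.

\subsection{Perturbations That The Output Hides}
Assume that $\mu$ has a nonzero absolutely continuous part. For a nonzero signed measure $\psi$ with $|\psi|\le\mu$, define
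\begin{equation}
H:=\Big|\int b^2\,\rmd\psi\Big|,\qquad\delta:=\Big(\int\frac{(\psi*\varphi)^2}{q}\,\rmd y\Big)^{1/2}\le1 .
\end{equation}
We claim that, with $K$ independent of $\psi$,
\begin{equation}
\rho_n\ge\frac1K\min\Big\{\sqrt n\,H,\ \frac{H^2}{\delta^2}\Big\}-K\log n. \label{eqn:achA}
\end{equation}

The function $b=f*\varphi$ is real analytic and tends to infinity as $|x|\to\infty$, so it is not constant $\mu$-almost everywhere. Thus $\lambda>0$, and there are bounded functions $h_0,h_1$ with $\int h_jb^k\,\rmd\mu=\bone\{j=k\}$ for $j,k\in\{0,1\}$. Put
\begin{equation}
\psi':=\psi-\Big(\int\rmd\psi\Big)h_0\mu-\Big(\int b\,\rmd\psi\Big)h_1\mu ,\qquad\tilde\mu:=\mu+\alpha\psi'.
\end{equation}
The Cauchy-Schwarz inequality gives $|\int Wg\,\rmd\psi|\le\delta\,(\bbE_qg^2)^{1/2}$, and we apply this to $g=1,f,g_0$. It shows that there is a constant $\alpha_0>0$ such that, for $|\alpha|\le\alpha_0$, the measure $\tilde\mu$ is a probability law with $\mu/2\le\tilde\mu\le2\mu$ and $\bbE_{\tilde\mu}b=\beta$. Using~\eqref{eqn:identity}, it also shows that
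\begin{equation}
\chi^2(\tilde q\|q)\le K\alpha^2\delta^2,\qquad\tilde V-V=-\alpha\Big(\int b^2\,\rmd\psi+O(\delta)\Big).
\end{equation}
In particular, Lemma~\ref{lem:ach} applies.

If $H/\delta$ is below a large constant, the choice $\alpha=0$ proves~\eqref{eqn:achA}. Otherwise we choose the sign of $\alpha$ so that $t(\tilde V-V)\ge|t\alpha|H/2$, and obtain
\begin{equation}
\rho_n\ge\sqrt n\,|\alpha|H/K-Kn\alpha^2\delta^2-K\log n .
\end{equation}
Maximizing over $|\alpha|\le\alpha_0$ proves~\eqref{eqn:achA}.

\subsection{Growth In The Complex Plane And Proof Of Part (b)}
Since $f\ge0$ and $|\varphi(x+\rmi v)|=\varphi(x)\rme^{v^2/2}$, the function $b$ is entire and
\begin{equation}
|b(x+\rmi v)|\le b(x)\,\rme^{v^2/2}\le K(1+x^2)\,\rme^{v^2/2}. \label{eqn:apriori}
\end{equation}
Cauchy's estimate on a circle of radius $\sqrt{j/2}$ gives, for real $x$ and $j\ge1$,
\begin{equation}
\frac{|(b^2)^{(j)}(x)|}{j!}\le Kj^2(1+x^4)\Big(\frac{2\rme}j\Big)^{j/2}\le Kj^3(1+x^4)\frac{2^{j/2}}{\sqrt{j!}}. \label{eqn:cauchy}
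\end{equation}
Write $b(z)^2=\sum_ja_jz^j$ and $\gamma_s(\omega):=\int b(x)^2\varphi_s(x)\rme^{\rmi\omega x}\,\rmd x$. The key fact is that these upper bounds are nearly attained at every scale, unless $\mu$ is Gaussian. It is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Suppose that $\mu$ is not Gaussian, and fix $s>0$.
\begin{enumerate}
\item[(i)] As $\omega_0\to\infty$, there is $\omega=(1+o(1))\omega_0$ with $|\gamma_s(\omega)|\ge\exp\big(-\frac{s\omega^2}{2(1+2s)}-K\omega\big)$.
\item[(ii)] As $N_0\to\infty$, there is $N=(1+o(1))N_0$ with $|a_N|\ge2^{N/2-o(N)}/\sqrt{N!}$.
\end{enumerate}
\end{lemma}

To prove part~(b), take $\psi(\rmd x)=a\varphi_s(x)\cos(\omega x+\vartheta)\,\rmd x$, with the phase $\vartheta$ chosen so that $H=a|\gamma_s(\omega)|$. If $X\sim\calN(0,s)$, then $X$ given $X+Z$ is Gaussian with variance $s/(1+s)$. Hence
\begin{equation}
|\psi*\varphi|\le a\varphi_{1+s}\exp\Big(-\frac{s\omega^2}{2(1+s)}\Big)\le q\exp\Big(-\frac{s\omega^2}{2(1+s)}\Big).
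\end{equation}
Choose $\omega$ from Lemma~\ref{lem:growth}(i) with $\omega_0^2=\frac{(1+s)(1+2s)}{s(1+3s)}\log n$. Then
\begin{equation}
H\ge n^{-\frac{1+s}{2(1+3s)}-o(1)},\qquad\delta\le n^{-\frac{1+2s}{2(1+3s)}+o(1)},
\end{equation}
and both terms in the minimum in~\eqref{eqn:achA} are at least $n^{s/(1+3s)-o(1)}$. A law that dominates a multiple of every centered Gaussian is not itself Gaussian. Letting $s\to\infty$ and using part~(a) therefore gives~\eqref{eqn:third}.

\subsection{The Lower Bound In Part (c)}
There is a bounded set $E$ of positive measure on which $\mu$ dominates a positive multiple of Lebesgue measure. Translate the input so that $E$ has centroid $0$. Jensen's inequality then gives $q\ge\varphi/K$. Fix $\eta\in(0,1)$, and choose $N$ from Lemma~\ref{lem:growth}(ii) with $N_0=(1-\eta)\log n/\log\log n$.

The Remez inequality~\cite{BE} states that $\sup_I|p|\le(4|I|/|E'|)^{\deg p}\sup_{E'}|p|$ for a polynomial $p$, an interval $I$ and a measurable set $E'\subset I$. Since $|p|\le2\|p\|_{L^1(E)}/|E|$ on at least half of $E$, the coefficient of $x^N$ in a polynomial $p$ of degree at most $2N$ is bounded by $K^N\|p\|_{L^1(E)}$. By the Hahn-Banach theorem, there is a signed measure $\psi_*$ on $E$, with density bounded by $K^N$, whose moments $\psi_j:=\int x^j\rmd\psi_*$ satisfy
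\begin{equation}
\psi_j=\bone\{j=N\}\quad(j\le2N),\qquad|\psi_j|\le K^j\quad(j>2N).
\end{equation}
Let $\He_j$ be the monic Hermite polynomials, so that $\psi_**\varphi=\varphi\sum_j\psi_j\He_j/j!$. By orthogonality and~\eqref{eqn:cauchy},
\begin{equation}
\int\frac{(\psi_**\varphi)^2}q\,\rmd y\le K\sum_j\frac{\psi_j^2}{j!}\le\frac K{N!},\qquad\Big|\int b^2\rmd\psi_*\Big|\ge|a_N|-\sum_{j>2N}\frac{K^j}{\sqrt{j!}}\ge\frac{|a_N|}2 .
\end{equation}
Put $\psi:=K^{-N}\psi_*$, with $K$ so large that $|\psi|\le\mu$. Then $H^2/\delta^2\ge2^{N-o(N)}$. Since $N!=n^{1-\eta+o(1)}$, we also have $\sqrt n\,H\ge n^{\eta/2-o(1)}\ge2^N$. Hence~\eqref{eqn:achA} gives $\rho_n\ge2^{N-o(N)}$, and~\eqref{eqn:divisor} follows as $\eta\to0$.

\subsection{Inputs Of Bounded Support}\label{sec:bounded}
Suppose that $\mu$ has bounded support, so that $f(y)\ge y^2/4-K$. Fix $\eta>0$, and let $N=(1+\eta+o(1))\log n/\log\log n$ be even. By Taylor's theorem and~\eqref{eqn:cauchy},
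\begin{equation}
p^\pm(x):=\pm\sum_{j<N}a_jx^j+KN^3\frac{2^{N/2}}{\sqrt{N!}}(1+x^4)x^N\ \ge\ \pm b(x)^2\quad\text{for all }x\in\bbR,
\end{equation}
and $\bbE_\mu[p^\pm\mp b^2]\le K^N/\sqrt{N!}\le1/\sqrt n$. The coefficients of $p^\pm$ satisfy $|p_j^\pm|\le2^{N/2+o(N)}/\sqrt{j!}$. Because $W\He_j=x^j$, the polynomials $g^\pm:=\sum_jp_j^\pm\He_j$ satisfy $Wg^\pm=p^\pm$. The bound
\begin{equation}
\bbE\big[\He_j(x+Z)^2\big]=j!\sum_{k=0}^j\binom jk\frac{x^{2k}}{k!}\le j!\,\rme^{2|x|\sqrt j}
\end{equation}
shows that $\bbE_q(g^\pm)^2\le2^{N+o(N)}$.

For each $a>0$ there is $K_a$ such that $|\He_j(y)|\le(|y|+\sqrt j)^j\le K_a^j\sqrt{j!}\,\rme^{ay^2}$. As $K_a^N=n^{o(1)}$, the growth hypothesis holds. Now~\eqref{eqn:convA} gives $\rho_n\le2^{N+o(N)}$, and letting $\eta\to0$ completes the proof of Theorem~\ref{thm:awgn}.\qed

We also justify the two bounds in Remark~3. If $\eps=\frac12$, take $g_n=0$ in Lemma~\ref{lem:conv}. If $\mu$ has finite support $\{z_k\}$, let $p$ be the polynomial of least degree that matches $b^2$ and its derivative at every $z_k$. The fixed polynomials $\pm p+K(1+x^4)\prod_k(x-z_k)^2$ dominate $\pm b^2$, with equality on the support, so~\eqref{eqn:convA} gives $\rho_n\le K\log n$.

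\section{Proof of Theorem~\ref{thm:fading}}
In this section $t<0$ and $\nu:=1+P$.

\subsection{The Dispersion As A Transport Problem}
Given $X=x$ and $J=j$, the information density has mean and variance
\begin{equation}
k_j\rvC(P)+\frac{\|x^j\|^2-k_jP}{2\nu}\qquad\text{and}\qquad\frac{2\|x^j\|^2+k_jP^2}{2\nu^2}.
\end{equation}
Therefore
\begin{equation}
V(x)=\frac{2\|x\|^2+3P^2}{4\nu^2}+\frac14\Big(\rvC(P)+\frac{\|x^2\|^2-|x^1|^2-P}{2\nu}\Big)^2=Wg_*(x)-\frac{|x^1|^2\|x^2\|^2}{8\nu^2}, \label{eqn:Vfading}
\end{equation}
where $g_*(1,\cdot)$ and $g_*(2,\cdot)$ are polynomials. Averaging over $\mu$ gives~\eqref{eqn:CV}.

Let $G(r):=2\Phi(-r/\sqrt P)$ be the tail function of $|X^1|$. Since $\|X^2\|^2$ is exponential with mean $2P$, under $\mu$ we have $\|X^2\|^2=\tau(|X^1|)$, where $\tau:=-2P\log G$. Young's inequality gives
\begin{equation}
|x^1|^2\|x^2\|^2\le U_1(x^1)+U_2(x^2), \label{eqn:young}
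\end{equation}
with equality $\mu$-almost everywhere, where
\begin{equation}
U_1(z):=\int_0^{|z|}2r\tau(r)\,\rmd r\quad(z\in\bbR),\qquad U_2(z):=\int_0^{\|z\|^2}\tau^{-1}(s)^2\,\rmd s\quad(z\in\bbR^2).
\end{equation}
We have $\tau'(r)=2\sqrt P\,h(r/\sqrt P)$, where $h$ is the Gaussian hazard rate. On $[0,\infty)$ it satisfies $\sqrt{2/\pi}\le h(z)\le z+1$ and $h'=h\cdot(h-z)$. So $\tau$ and $\tau^{-1}$ are smooth on $[0,\infty)$, with derivatives of polynomial growth, and $U_2$ inherits these properties on $\bbR^2$. In contrast,
\begin{equation}
U_1(z)=c_3|z|^3+U_0(z),\qquad c_3:=\tfrac23\tau'(0)>0, \label{eqn:cusp}
\end{equation}
where $U_0(z)=O(z^4)$ near $0$. The function $U_0$ is $C^3$ on $\bbR$, and away from $0$ its fourth derivative is bounded by a polynomial.

\subsection{The Upper Bound}
On $\bbR^k$ with $k=1,2$, fix a radial Schwartz function $\kappa$ whose Fourier transform equals $1$ for $\|\omega\|\le\frac12$ and $0$ for $\|\omega\|\ge1$. For $\Omega\ge1$ put $\kappa_\Omega(z):=\Omega^k\kappa(\Omega z)$. Convolution with $\kappa_\Omega$ preserves polynomials. By Taylor's theorem, there is an integer $p$ such that
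\begin{equation}
|U_j-U_j*\kappa_\Omega|\le K\Omega^{-4}\Pi\quad(j=0,2),\qquad\text{where }\Pi(z):=(1+\|z\|^2)^p.
\end{equation}
The function $|z|^3$ is a polynomial on each half-line, so $|\cdot|^3-|\cdot|^3*\kappa$ decays rapidly. Its modulus is thus bounded by a multiple of
\begin{equation}
S(z):=\frac{z-\sin z}{z^3}=\frac12\int_0^1(1-\omega)^2\cos(\omega z)\,\rmd\omega,
\end{equation}
which is positive and of order $(1+|z|)^{-2}$. By scaling and~\eqref{eqn:cusp},
\begin{align}
\bar U_1&:=U_1*\kappa_\Omega+K\Omega^{-3}S(\Omega\,\cdot)+K\Omega^{-4}\Pi\ \ge\ U_1,\\
\bar U_2&:=U_2*\kappa_\Omega+K\Omega^{-4}\Pi\ \ge\ U_2 .
\end{align}
Since $S$ is integrable and $X^1$ has a bounded density, $\bbE_\mu[(\bar U_j-U_j)(X^j)]\le K\Omega^{-4}$ for $j=1,2$.

After enlarging $p$, each $\bar U_j$ is bounded by $K\Pi$, and its spectrum lies in $\|\omega\|\le\Omega$. Let $\ell$ be the kernel with Fourier transform $\hat\kappa(\omega/(4\Omega))\,\rme^{\|\omega\|^2/2}$, and put $\bar g(j,\cdot):=2\,\bar U_j*\ell$. Then
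\begin{equation}
W\bar g(x)=\bar U_1(x^1)+\bar U_2(x^2),\qquad|\bar g|\le\rme^{K\Omega^2}\Pi .
\end{equation}
Take $\Omega^2$ to be a small constant times $\log n$, so that $|\bar g|\le n^{1/8}\Pi$. By~\eqref{eqn:Vfading} and~\eqref{eqn:young}, the function $g_n:=|t|\,(V-g_*+\bar g/(8\nu^2))$ satisfies~\eqref{eqn:onesided}. Moreover, $\bbE_qg_n\le K\Omega^{-4}$ and $\bbE_qg_n^2\le Kn^{1/4}$. Lemma~\ref{lem:conv} yields $\rho_n\le K\sqrt n/\log^2n$.

\subsection{The Lower Bound}
Fix a nonzero even Schwartz function $w$ with $|w|\le1$, whose Fourier transform is nonnegative and supported in $1\le|\omega|\le2$. The fourth derivative of $|z|^3$ is $12$ times the Dirac mass at $0$, so
\begin{equation}
\int|z|^3w(z)\,\rmd z=\frac6\pi\int\frac{\hat w(\omega)}{\omega^4}\,\rmd\omega>0. \label{eqn:wpos}
\end{equation}
Put $\Omega^2:=(2\nu/P)\log n$, and let $\alpha\in(0,\frac12]$ be a small constant. Define $\tilde\mu$ as follows. The letter $X^1$ has density proportional to $\varphi_P(z)(1+\alpha w(\Omega z))$. The letter $X^2$ still has law $\calN(0,PI_2)$, and $\|X^2\|$ is again an increasing function of $|X^1|$.

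Under $\mu$, the law of $X^1$ given $X^1+Z$ is Gaussian with variance $P/\nu$. Hence
\begin{equation}
\big|\bbE_\mu[w(\Omega X^1)\,|\,X^1+Z]\big|\le K\rme^{-P\Omega^2/(2\nu)}=K/n.
\end{equation}
It follows that the normalizing constant of the new density is $1+O(1/n)$, and that $\rmd\tilde q/\rmd q=1+O(1/n)$ uniformly. So the means of $b=Wf$ and $Wg_*$ change by $O(1/n)$. The function $V(x)$ is bounded away from zero by~\eqref{eqn:Vfading}. So is $\var_{\tilde\mu}b$, because $|X^1|^2$ and $\|X^2\|^2$ have nonnegative covariance. Thus Lemma~\ref{lem:ach} applies, and by~\eqref{eqn:Vfading} it suffices to prove that
\begin{equation}
\Delta_n:=(\bbE_{\tilde\mu}-\bbE_\mu)\big[|X^1|^2\|X^2\|^2\big]\ge\Omega^{-4}/K. \label{eqn:goal}
\end{equation}

If $|X^1|$ has tail function $G_1$ and is increasingly coupled with $\|X^2\|$, then
\begin{equation}
\bbE\big[|X^1|^2\|X^2\|^2\big]=\int_0^\infty\!\!\int_0^\infty2r\min\{G_1(r),\rme^{-s/(2P)}\}\,\rmd s\,\rmd r=4P\int_0^\infty r\,G_1(1-\log G_1)\,\rmd r .
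\end{equation}
Under $\tilde\mu$, the tail function is a constant $1+O(1/n)$ times $G+\alpha\dot G$, where $\dot G(r):=2\int_r^\infty\varphi_P(z)w(\Omega z)\,\rmd z$ satisfies $|\dot G|\le G$. The inequality $(1+z)\log(1+z)\le z+z^2$ now gives
\begin{equation}
\Delta_n\ge\alpha\int_0^\infty2r\tau(r)\dot G(r)\,\rmd r-4P\alpha^2\int_0^\infty\frac{r\,\dot G(r)^2}{G(r)}\,\rmd r-\frac Kn .
\end{equation}
By Fubini's theorem, \eqref{eqn:cusp} and dominated convergence, the first integral equals
\begin{equation}
\int_\bbR U_1(z)\varphi_P(z)w(\Omega z)\,\rmd z=\Omega^{-4}\Big(c_3\varphi_P(0)\int|z|^3w(z)\,\rmd z+o(1)\Big).
\end{equation}
We also have $|\dot G(r)|\le K\varphi_P(r)\,\Omega^{-1}(1+\Omega r)^{-2}$, and $\varphi_P^2/G$ is bounded. Hence the second integral is at most $K\Omega^{-4}$. In view of~\eqref{eqn:wpos}, a small enough $\alpha$ gives~\eqref{eqn:goal}. Therefore $\rho_n\ge\sqrt n/(K\log^2n)$, which completes the proof of Theorem~\ref{thm:fading}.\qed

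\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(i) Fix $j$, and let $\bbE_y$ denote expectation under $\mu$ given $X^j+Z=y$. By Bayes' rule, $\bbE_y\exp(\|y-X^j\|^2/2)=\rme^{f(j,y)}$. Jensen's inequality gives $\bbE_y\|y-X^j\|^2\le2f$, a bound familiar from empirical Bayes theory~\cite{JZ09}. Now $\nabla f=\bbE_y[y-X^j]$, and the Laplacian $\nabla^2f$ equals $k_j$ minus the trace of the posterior covariance. Hence
\begin{equation}
\|\nabla f\|^2\le2f,\qquad|\nabla^2f|\le k_j+2f .
\end{equation}
The first bound says that $\|\nabla F\|\le1$.

For the AWGN channel, $\bbE_q\rme^{\theta_0f}$ is a constant times $\int q^{1-\theta_0}\rmd y$. By H\"older's inequality and $\bbE_q|Y|^{r_0}<\infty$, this is finite when $0<\theta_0<r_0/(1+r_0)$. For the fading channel, $f(j,y)=k_j\rvC(P)+\|y\|^2/(2(1+P))$, and any $\theta_0<1$ works.

(ii) For the fading channel, a direct computation gives $b(x)-\beta=(\|x\|^2-3P)/(4(1+P))$. For the AWGN channel, \eqref{eqn:kkt} is the standard optimality condition (cf.~\cite{KV15}), whose proof we recall. The capacity is a concave nondecreasing function of the budget, so it has a supergradient $\lambda\ge0$ at $\Gamma>\inf c$. Let $q_\alpha$ be the output and $I_\alpha$ the mutual information of the input $(1-\alpha)\mu+\alpha\delta_x$. Then
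\begin{equation}
(1-\alpha)C+\alpha D(W(\cdot|x)\|q_\alpha)\le I_\alpha\le C+\lambda\alpha(c(x)-\Gamma).
\end{equation}
Letting $\alpha\to0$ and using lower semicontinuity gives $D(W(\cdot|x)\|q)-C\le\lambda(c(x)-\Gamma)$, which is~\eqref{eqn:kkt}. Integration against $\mu$ shows that equality holds almost everywhere.

(iii) Gaussian integration by parts gives $\bbE[f(Y)\|Z\|^2\,|\,X=x]=W(k_Jf+\nabla^2f)(x)$. Expanding the variance of $f(Y)-\|Z\|^2/2$ therefore gives~\eqref{eqn:identity} with
\begin{equation}
g_0=f^2+(\bbE[k_J]-k_J)f-\nabla^2f+\tfrac14\var\|Z\|^2 .
\end{equation}

Finally, $V(x)=0$ would make $f(1,x^1+z)-z^2/2$ constant in $z$, so that $X^1$ would be constant under $\mu$. This is not so for either channel, and hence $V>0$.\qed

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
We first show that for every large $v_0$ there is $v$ with
\begin{equation}
|v-v_0|\le K\sqrt{v_0},\qquad|b(\rmi v)|\ge\rme^{v^2/2-Kv}. \label{eqn:imag}
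\end{equation}
The density $q=\mu*\varphi$ is entire, with $|q(x+\rmi v)|\le\rme^{v^2/2}$ and $|q'(x+\rmi v)|\le(1+|v|)\rme^{v^2/2}$. If $q$ had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic, as in the classical proof of Cram\'er's decomposition theorem~\cite{Feller}. Then $\mu$ would be Gaussian. So $q$ has a zero $z_0$, of multiplicity $p$ say. Since $q$ is positive on $\bbR$, we may assume by conjugation that $v_*:=\operatorname{Im}z_0>0$.

The function $h(z):=q(z)\varphi(z)/(z-z_0)^p$ is entire, and $|h(x+\rmi v)|\le K\rme^{-x^2/2+v^2}$. Since $f'=-q'/q$,
\begin{equation}
I:=\int_\bbR f'(y)h(y)\varphi(y)\rme^{\rmi v_0y}\,\rmd y=-\int_\bbR\frac{q'(y)\varphi(y)^2}{(y-z_0)^p}\,\rme^{\rmi v_0y}\,\rmd y .
\end{equation}
The only singularity of the last integrand is a simple pole at $z_0$, where the residue is a nonzero constant times $\rme^{\rmi v_0z_0}$. The integral along the line $\operatorname{Im}y=v_0/3$ is $O(v_0\rme^{-v_0^2/6})$. Shifting the contour to this line shows that $|I|\ge\rme^{-v_*v_0}/K$.

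On the other hand, integration by parts gives
\begin{equation}
I=-\int_\bbR f(y)\varphi(y)\rme^{\rmi v_0y}\big(h'(y)-yh(y)+\rmi v_0h(y)\big)\,\rmd y .
\end{equation}
By a contour shift and the bound on $h$, the Fourier transform of the function in parentheses is at most $Kv_0\rme^{-\xi^2/8}$ in modulus at frequency $\xi$. Also, $B(v):=\int f(y)\varphi(y)\rme^{\rmi vy}\rmd y=\rme^{-v^2/2}b(\rmi v)$ is bounded. Thus
\begin{equation}
\rme^{-v_*v_0}\le Kv_0\int_\bbR\rme^{-\xi^2/8}\,|B(v_0+\xi)|\,\rmd\xi .
\end{equation}
For a large constant $K'$, the range $|\xi|>K'\sqrt{v_0}$ contributes less than half of the left side. So some $\xi$ in the remaining range has $|B(v_0+\xi)|\ge\rme^{-v_*v_0}/(Kv_0)$. This proves~\eqref{eqn:imag}.

(i) Put $d:=2+1/s$. By~\eqref{eqn:apriori}, $|(b^2\varphi_s)(x+\rmi v)|\le b(x)^2\varphi_s(x)\rme^{dv^2/2}$. A contour shift then shows that $\bar\gamma(\omega):=|\gamma_s(\omega)|\rme^{\omega^2/(2d)}$ is bounded. Take $v$ from~\eqref{eqn:imag} with $v_0=\omega_0/d$. Fourier inversion gives $(b^2\varphi_s)(\rmi v)=\frac1{2\pi}\int\gamma_s(\omega)\rme^{\omega v}\rmd\omega$, and therefore
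\begin{equation}
\rme^{-Kv}\le\int_\bbR\bar\gamma(\omega)\,\rme^{-(\omega-dv)^2/(2d)}\,\rmd\omega .
\end{equation}
As before, some $\omega=dv+O(\sqrt v)$ must satisfy $\bar\gamma(\omega)\ge\rme^{-K\omega}$. Since $1/d=s/(1+2s)$, this is the claim.

(ii) Take $v$ from~\eqref{eqn:imag} with $v_0=\sqrt{N_0/2}$, so that $\sum_j|a_j|v^j\ge\rme^{v^2-Kv}$. With $z=j/(2v^2)$,
\begin{equation}
\Big(\frac{2\rme}j\Big)^{j/2}v^j=\exp\big(v^2-v^2(z\log z-z+1)\big)\le\rme^{v^2}. \label{eqn:poisson}
\end{equation}
By~\eqref{eqn:cauchy} and~\eqref{eqn:poisson}, the terms with $|z-1|>v^{-1/4}$ add up to at most $\exp(v^2-v^{3/2}/K)$, which is negligible. One of the remaining $O(v^2)$ indices, $N=(1+o(1))N_0$, therefore has $|a_N|v^N\ge\rme^{v^2-Kv}$. By~\eqref{eqn:poisson} again, $|a_N|\ge(2\rme/N)^{N/2}\rme^{-Kv}$, and Stirling's formula finishes the proof.\qed

\begin{thebibliography}{10}

\bibitem{Shannon48}
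C.~E. Shannon, ``A mathematical theory of communication,'' {\em Bell Syst. Tech. J.}, vol.~27, 1948.

\bibitem{Strassen}
V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in {\em Trans. Third Prague Conf. Inf. Theory}, pp.~689--723, 1962.

\bibitem{Hayashi09}
M.~Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' {\em IEEE Trans. Inf. Theory}, vol.~55, pp.~4947--4966, 2009.

\bibitem{PPV10}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\em IEEE Trans. Inf. Theory}, vol.~56, pp.~2307--2359, 2010.

\bibitem{TT15}
V.~Y.~F. Tan and M.~Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' {\em IEEE Trans. Inf. Theory}, vol.~61, 2015. {\tt arXiv:1311.2337}.

\bibitem{FongTan}
S.~L. Fong and V.~Y.~F. Tan, ``Asymptotic expansions for Gaussian channels with feedback under a peak power constraint,'' {\tt arXiv:1410.2390}, 2014.

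\bibitem{YKE}
R.~C. Yavas, V.~Kostina, and M.~Effros, ``Third-order analysis of channel coding in the small-to-moderate deviations regime,'' {\tt arXiv:2203.01418}, 2022.

\bibitem{Taricco}
G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' {\tt arXiv:2612.29212}, 2026.

\bibitem{KV15}
V.~Kostina and S.~Verd\'u, ``Channels with cost constraints: Strong converse and dispersion,'' {\em IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{TomTan13}
M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' {\em IEEE Trans. Inf. Theory}, vol.~59, pp.~7041--7051, 2013.

\bibitem{AW13}
Y.~Altu\u{g} and A.~B. Wagner, ``The third-order term in the normal approximation for singular channels,'' {\tt arXiv:1309.5126}, 2013.

\bibitem{Moulin}
P.~Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' {\tt arXiv:1311.0181}, 2013.

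\bibitem{PV11}
Y.~Polyanskiy and S.~Verd\'u, ``Scalar coherent fading channel: Dispersion analysis,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{CP19}
A.~Collins and Y.~Polyanskiy, ``Coherent multiple-antenna block-fading channels at finite blocklength,'' {\em IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{GRV}
M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' {\em IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' {\em Information and Control}, vol.~18, 1971.

\bibitem{Fan}
J.~Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' {\em Ann. Statist.}, vol.~19, 1991.

\bibitem{WV10}
Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in {\em Proc. 48th Annual Allerton Conf.}, 2010.

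\bibitem{DL91}
D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' {\em Ann. Statist.}, vol.~19, 1991.

\bibitem{CL11}
T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' {\em Ann. Statist.}, vol.~39, 2011.

\bibitem{Feller}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, vol.~II. Wiley, 2nd~ed., 1971.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi, {\em Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{JZ09}
W.~Jiang and C.-H. Zhang, ``General maximum likelihood empirical Bayes estimation of normal means,'' {\em Ann. Statist.}, vol.~37, 2009.

\end{thebibliography}

\end{document}
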